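\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\poly}{\operatorname{poly}}

\title{Boundary Examples Make Nearest-Neighbor and Piecewise Linear Classifiers Efficiently Learnable under Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Practitioners copy a classifier by asking for its labels at adversarial examples, which lie next to its decision boundary. We prove that such queries turn a cryptographically hard learning problem into a tractable one. For every fixed $k$, a $k$-nearest-neighbor classifier with $m$ prototypes in $\R^d$ and distinct bisectors can be learned from labels alone, under every data distribution, in time polynomial in $m$, $d$, the bit length and $1/\varepsilon$. With no general-position assumption, every classifier with $M$ convex pieces can be learned in time $(dM)^{O(\log M)}$, up to the same polynomial factors. This covers oblique decision trees and ReLU networks of any depth. One algorithm gives both results. It learns how the label jumps across each flat part of the boundary, and its exponent is a parameter that we call the boundary rank. Under standard hardness assumptions, polynomial time is impossible without synthesized queries even for $k=1$, and impossible with them when $k$ is unrestricted.
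\end{abstract}

\section{Introduction}

Many deployed classifiers return a label for any input that a user submits. A user who wants to train a copy must decide which inputs are worth labeling, and experience favors inputs close to the decision boundary. Yu, Zeng, Zhang, Lin and Jin \cite{Yu} asked for a theoretical explanation. They bounded the error of nearest-neighbor and kernel estimators when the training density is concentrated near the boundary. They also used adversarial examples in experiments to copy a $1$-nearest-neighbor victim. Their density is defined through the unknown target, however, and their bounds require a sample that is exponential in the dimension. This leaves open whether a learner that must find the boundary by itself can succeed efficiently in high dimension.

We show that it can. The following bounds hold under every data distribution. They omit factors polynomial in the bit length and in $1/\varepsilon$, where $\varepsilon$ is the error.
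\begin{itemize}
\item A $k$-nearest-neighbor ($k$-NN) classifier with $m$ prototypes in $\R^d$ is learnable in time $(md)^{O(k+\log\mu)}$ (Theorem~\ref{thm:knn}). Here $\mu\le m$ is the largest number of differently labeled pairs of prototypes that share a bisector. Generic prototypes have $\mu=1$, and the time is then polynomial for each fixed $k$.
\item A classifier whose boundary consists of $F$ convex patches, at most $\mu$ of them in one hyperplane, is learnable in time $(dF)^{O(1+\log\mu)}$. In particular, every classifier with $M$ convex pieces is learnable in time $(dM)^{O(\log M)}$ (Theorem~\ref{thm:pl}).
\item Under standard assumptions, no polynomial-time learner handles $k=\mu=1$ by labeling only points drawn from the distribution. Nor does one handle unrestricted $k$, even with synthesized queries (Section~\ref{sec:lower}).
\end{itemize}
To our knowledge, no earlier distribution-free algorithm learned these classes from labels in polynomial or quasi-polynomial time when the dimension grows.

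Finding a hyperplane of the boundary by bisection is classical. The difficulty comes afterwards: $N$ hyperplanes cut space into as many as $N^{\Theta(d)}$ cells, and a wall between two pieces with the same label is invisible to queries. Our learner does not try to recover the pieces. It predicts the label of $x$ by adding up the jumps of the label along a segment from a known point to $x$. The jump across a hyperplane is a function on that hyperplane, and two queries evaluate it, so it can be learned recursively. When this function is complicated, we show that the classifier is simpler on one side of the hyperplane, and the learner recurses on that side instead.

Section~\ref{sec:related} reviews earlier work and fixes the model. Section~\ref{sec:analysis} defines the boundary rank and bounds it for each kind of classifier. Section~\ref{sec:alg} gives the learner and its analysis. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} concludes.

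\section{Background and Related Work}\label{sec:related}

\subsection{Adversarial Attacks}

An attacker who sees only labels can reach the boundary by bisecting between two differently labeled inputs \cite{Cheng}. Nearby boundary points then reveal the local hyperplane. This step goes back to Baum \cite{Baum} and was used by Kwek and Pitt \cite{KP} and by Lowd and Meek \cite{LM}. Lemma~\ref{lem:wall} is a version of it. Carlini \textit{et al.} \cite{Carlini} extract deep ReLU networks from boundary points, but their attack relies on assumptions that can fail, as Ito \textit{et al.} \cite{Ito} point out. Chen, Klivans and Meka \cite{CKM} learn every network with one hidden layer in polynomial time, from real-valued outputs and under the Gaussian distribution.

\subsection{Active Learning}

A pool-based learner requests labels only for sampled points. A learner with membership queries may synthesize any point \cite{Angluin}. Synthesis can reduce the number of labels exponentially \cite{WD}, and nearly optimal bounds are known for one halfspace \cite{HKLM}. Our main concern is running time.

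The closest result is that of Kwek and Pitt \cite{KP}, who extended Baum's method to learn an intersection of halfspaces in polynomial time with membership queries. See \cite{GK,HMVZ} for later work on polytopes. An intersection of halfspaces is the special case of $1$-NN in which one class has a single prototype. Arbitrary combinations of halfspaces are learnable in polynomial time in constant dimension \cite{BBK}. Decision trees with axis-parallel tests and disjoint unions of boxes are learnable in any dimension \cite{Bshouty,Beimel}, by methods that rely on the product structure. Convex partitions \cite{GM} and nearest-neighbor maps \cite{BS} have been studied with a stronger oracle, which names the piece or the nearest prototype.

\subsection{Classifiers and their theoretical properties}

A rational point has \emph{height} at most $b$ if it equals $p/q$ for an integer vector $p$ and an integer $q$ with $\|p\|_\infty,|q|\le 2^b$. A hyperplane has height at most $b$ if it has an integer equation with coefficients at most $2^b$ in absolute value. In $\R^\ell$, write $\gamma(\eta)=(\eta,\eta^2,\dots,\eta^\ell)$.

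\begin{defn}
A function $g:\R^\ell\to\Z$ is \emph{$(N,b)$-polyhedral} if $|g|\le 2^b$, there is a set $\calH$ of at most $N$ hyperplanes of height at most $b$ such that $g$ is constant on each open cell of their arrangement, and
\begin{equation}\label{eq:tie}
g(x)=\lim_{\eta\downarrow0}g(x+\gamma(\eta))\qquad\text{for all }x.
\end{equation}
\end{defn}

Labels are integers, so any number of classes is allowed. Equation \eqref{eq:tie} only fixes a rule for ties. The victim may use another rule, since one query at a slightly moved point evaluates \eqref{eq:tie} (Lemma~\ref{lem:nudge}). We measure error against the version that obeys \eqref{eq:tie}, which agrees with the victim off the decision boundary.

We say that $f$ is \emph{learnable in time $\tau$} if the following holds. A learner with membership queries to $f$ and unlabeled samples from an arbitrary distribution $D$ runs in time $\tau\,\varepsilon^{-1}\log(2/\delta)$. With probability at least $1-\delta$, it outputs a classifier $\hat f$ with $\Pr_D[\hat f\ne f]\le\varepsilon$. Evaluating $\hat f$ takes time $\tau$ and no queries. The classifier $\hat f$ need not have the same form as $f$.

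Without queries, intersections of polynomially many halfspaces are cryptographically hard to learn \cite{KS}. For arbitrary functions of a constant number of halfspaces, Alman, Patel and Servedio \cite{APS} recently obtained time $2^{\tilde O(\sqrt d)}$ from random examples.

\section{Model Analysis}\label{sec:analysis}

We make two assumptions throughout:
\begin{itemize}
\item The target $f$ on $\R^d$, $d\ge2$, is $(N,L)$-polyhedral, and its labels carry no noise.
\item Data points have height at most $L$. Queries may use more bits, and those bits count toward the running time.
\end{itemize}
The learner is given upper bounds on the parameters that appear in each theorem.

Let $g$ be $(N,b)$-polyhedral on $\R^\ell$, and let $H$ be a rational hyperplane with open sides $H^+$ and $H^-$. Identify $H$ with $\R^{\ell-1}$ by deleting the first coordinate that occurs in its equation. Suppose $z\in H$ lies on no other member of $\calH$. The \emph{jump} $\partial_Hg(z)$ is the value of $g$ next to $z$ in $H^+$ minus its value next to $z$ in $H^-$. Extend $\partial_Hg$ to all of $H$ by \eqref{eq:tie} in $\R^{\ell-1}$. If $H$ has height at most $b$, then $\partial_Hg$ is $(N,2b+1)$-polyhedral, because the equations of the traces of $\calH$ on $H$ have $2\times2$ minors as coefficients.

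\begin{defn}[Boundary rank]
Let $K\subseteq\R^\ell$ be an open convex polyhedron, possibly empty. The pair $(g,K)$ has rank $0$ if $g$ is constant on $K$. For $r\ge1$, it has rank at most $r$ if, for every rational hyperplane $H$, at least one of
\[
(\partial_Hg,\;K\cap H),\qquad (g,\;K\cap H^+),\qquad (g,\;K\cap H^-)
\]
has rank at most $r-1$. The boundary rank of $f$ is the rank of $(f,\R^d)$.
\end{defn}

The last two options follow the rank of decision trees of Ehrenfeucht and Haussler \cite{EH}. The first is the option that boundary examples make available. Iterated jumps of piecewise constant functions appear, for other purposes, in the work of Varchenko and Gelfand \cite{VG}.

\begin{thm}\label{thm:main}
Let $f$ have boundary rank at most $r$, where $r\ge1$. There is a deterministic online learner with membership queries that makes at most $(10N)^r$ mistakes on any sequence of data points. Each prediction and each update takes time $(dN)^{O(r)}L^{O(1)}$, and predictions use no queries. Consequently, $f$ is learnable in time $(dN)^{O(r)}L^{O(1)}$.
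\end{thm}

The exponent does not depend on the dimension. We prove the theorem in Section~\ref{sec:alg}. Here we bound the rank of specific classifiers, using one lemma for all of them.

Say that a function $\varphi$ on $\R^\ell$ has \emph{level} $j\ge0$ if there is a finite list of sets, each an open halfspace, $\emptyset$ or $\R^\ell$, with two properties. First, $\varphi(x)$ depends only on which listed sets contain $x$. Second, $\varphi(x)=0$ whenever more than $j$ of them do. We give such a function the \emph{weight} $2^j$. For example, a multiple of the indicator of a closed convex polyhedron has level $0$: list the complements of its defining halfspaces.

\begin{lem}\label{lem:level}
Suppose that on $K$, outside finitely many hyperplanes, $g$ equals a sum of level functions of total weight $W<(5/4)^r$. Then $(g,K)$ has rank at most $r$.
\end{lem}

The intuition is that a convex set jumps across $H$ only if it lies on one side of $H$. If many terms jump, then many terms are absent from one of the sides.

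\begin{proof}[Proof of Lemma~\ref{lem:level}]
We use induction on $r$. If $r=0$, the sum is empty, and $g=0$ on $K$ by \eqref{eq:tie}.

Let $r\ge1$ and fix $H$. Call a term \emph{involved} if its list contains $H^+$ or $H^-$, and assign the term to one such side. Let $W_\pm$ be the total weight assigned to $H^\pm$.

Consider a term of level $j$ assigned to $H^+$. On $H^+$ it vanishes if $j=0$. Otherwise it agrees there with a function of level $j-1$, obtained by striking $H^+$ from its list. The same holds for $H^-$. So on $K\cap H^\pm$ the function $g$ has a representation of weight at most $W-W_\pm/2$.

Next consider the jumps, outside finitely many hyperplanes of $H$. A term that is not involved has jump zero. The jump of an involved term of level $j$ depends only on the traces on $H$ of its listed sets other than $H^\pm$. If more than $j$ of these contain the point, both one-sided values vanish. Hence this jump has level $j$, and on $K\cap H$ the function $\partial_Hg$ has a representation of weight at most $W_++W_-$.

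Since
\[
2\Big(W-\frac{W_+}{2}\Big)+2\Big(W-\frac{W_-}{2}\Big)+(W_++W_-)=4W,
\]
one of the three weights is at most $4W/5<(5/4)^{r-1}$. The corresponding pair has rank at most $r-1$.
\end{proof}

\subsection{$k$-nearest neighbors}

Fix $m$ distinct labeled prototypes of height at most $L$. A $k$-NN classifier applies a fixed voting rule, such as plurality, to the multiset of labels of the $k$ prototypes closest to $x$ in Euclidean distance. Let $\mu\ge1$ bound the number of pairs of differently labeled prototypes that have the same perpendicular bisector.

\begin{thm}\label{thm:knn}
Every $k$-NN classifier has boundary rank $O(k+\log\mu)$ and is learnable in time
\[
(md)^{O(k+\log\mu)}L^{O(1)}.
\]
If $k=\mu=1$, the rank is at most $2$ and the online learner makes at most $25m^4$ mistakes.
\end{thm}

Pairs with a common bisector are disjoint, so we may always take $\mu\le m$. For fixed $k$ the time is therefore quasi-polynomial for all prototypes, and it is polynomial when $\mu$ is bounded. A value $\mu>1$ requires an exact mirror symmetry, in which three prototypes determine a fourth. If the prototypes are drawn independently and no point has probability above $\pi$, this happens with probability at most $m^4\pi$, whatever the labels are. No margin or separation between the classes is needed.

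\begin{proof}[Proof of Theorem~\ref{thm:knn}]
The classifier $f$ is constant on the open cells of at most $m^2/2$ bisectors, each of height $O(L+\log d)$. Fix a hyperplane $H$. Outside finitely many hyperplanes of $H$, two prototypes are equidistant from $z\in H$ only if $H$ is their bisector. Crossing $H$ at such a point changes the set of $k$ nearest prototypes only if such a pair occupies positions $k$ and $k+1$. The vote changes only if the two labels differ.

Hence $\partial_Hf=\sum\varphi_{pq}$, summed over the at most $\mu$ differently labeled pairs $\{p,q\}$ with bisector $H$. The term $\varphi_{pq}(z)$ is zero unless exactly $k-1$ prototypes are strictly closer to $z$ than $p$ is. In that case it is determined by which prototypes these are. For each other prototype $s$, the set $\{z\in H:\|z-s\|<\|z-p\|\}$ is an open halfspace of $H$, is empty, or is all of $H$. So $\varphi_{pq}$ has level $k-1$.

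By Lemma~\ref{lem:level}, every jump has rank at most $1+\log_{5/4}(\mu2^{k-1})$. The rank of $f$ is at most one more. Theorem~\ref{thm:main} gives the remaining claims.
\end{proof}

\subsection{Piecewise linear classifiers and deep networks}

A \emph{patch} of a polyhedral classifier is a relatively open convex polyhedron of dimension $d-1$ that has one constant label on one side and a different constant label on the other. We say that the boundary \emph{consists of} a family of patches if, up to sets of dimension $d-2$, they are disjoint and cover it. Assume that their hyperplanes have height at most $L$.

\begin{thm}\label{thm:pl}
If the boundary of $f$ consists of $F\ge1$ patches, at most $\mu$ of which lie in any one hyperplane, then $f$ is learnable in time $(dF)^{O(1+\log\mu)}L^{O(1)}$. In particular, suppose that $f$ is constant on each of $M\ge2$ disjoint open convex polyhedra whose closures cover $\R^d$. Then $f$ is learnable in time $(dM)^{O(\log M)}L^{O(1)}$.
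\end{thm}

The second statement allows pieces that touch, share hyperplanes, or are separated by invisible walls. It applies to every decision tree with $M$ leaves and arbitrary linear tests. It also applies to every ReLU network with rational weights, of any depth. There $M$ is at most the number of classes times the number of activation regions, and $L$ is polynomial in the description length. The number of regions can be exponential in the number of neurons, so this is not a bound in terms of network size.

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Take an open cell of the arrangement formed by the hyperplanes of the patches. A generic segment inside it misses the boundary, so $f$ is constant on the cell. Thus $N\le F$. The jump across any hyperplane is a combination of the indicators of at most $\mu$ patches, which has weight at most $\mu$. By Lemma~\ref{lem:level}, the rank of $f$ is at most $2+\log_{5/4}\mu$, and Theorem~\ref{thm:main} applies.

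For the second statement, consider each pair of differently labeled pieces whose closures meet in dimension $d-1$. The relative interior of that intersection is a patch, and the boundary consists of these patches. Hence $\mu\le F\le M^2$.
\end{proof}

\section{Adversarial Active Learning}\label{sec:alg}

We now prove Theorem~\ref{thm:main}. Throughout this section, $g$ is $(N,b)$-polyhedral on $\R^\ell$ with hyperplanes $\calH$, where $\ell\le d$ and $b\ge\log_2d$. All implied constants are absolute.

\subsection{Generating boundary examples}

For a point $u$ of height at most $b$, put $\tilde u=u+\gamma(\eta_0)$, where $\eta_0=2^{-Cb}$ and $C$ is a large constant. The height of $\tilde u$ is $O(db)$.

\begin{lem}\label{lem:nudge}
Let $u$ and $v$ have height at most $b$.
\begin{enumerate}
\item[(a)] For every hyperplane of height at most $b$, the points $u+\gamma(\eta)$ with $0<\eta\le\eta_0$ all lie strictly on the same side. In particular, $g(\tilde u)=g(u)$.
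\item[(b)] No point of the segment $[\tilde u,\tilde v]$ lies on two distinct hyperplanes of height at most $b$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $h$ be a nonzero affine function with integer coefficients of size $2^{O(b)}$. Then $h(u+\gamma(\eta))$ is a nonzero polynomial in $\eta$. After clearing denominators, its coefficients are integers of size $2^{O(b)}$. For large $C$, its lowest nonzero term dominates on $(0,\eta_0]$, so it has no root there. This proves (a).

For (b), suppose that equations $h,h'$ of two distinct hyperplanes vanish at one point of the segment. Let $a,a'$ be their linear parts and let $w=v-u$. By (a), $a\cdot w$ and $a'\cdot w$ are nonzero. So the affine function $(a'\cdot w)h-(a\cdot w)h'$ is nonzero, and a multiple of it has integer coefficients of size $2^{O(b)}$. It is constant along $w$, so it vanishes at $\tilde u$. This contradicts the first paragraph.
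\end{proof}

Parametrize the segment as $\tilde u+t(v-u)$ with $0\le t\le1$. By the lemma, distinct hyperplanes of height at most $b$ that meet it do so at distinct times in $(0,1)$. These \emph{crossing times} are rationals with denominators at most a known integer $Q=2^{O(db)}$.

\begin{lem}\label{lem:wall}
Given $u,v$ of height at most $b$ with $g(u)\ne g(v)$, we can find a member of $\calH$ that strictly separates $\tilde u$ from $\tilde v$. This takes time $\poly(d,b)$ and uses queries of height $O(db)$.
\end{lem}

\begin{proof}
Bisect the segment, keeping different values of $g$ at the two ends, until the interval of times is shorter than $1/(2Q^2)$. This closed interval contains a crossing time of some $H\in\calH$. It contains no other rational with denominator at most $Q$, so continued fractions recover that time exactly. The crossing point $z$ has height $O(db)$ and lies on no other member of $\calH$. Its distance from each of the others is therefore at least a known $\rho=2^{-O(db)}$. In the open ball of radius $\rho$ about $z$, the function $g$ takes one value on each side of $H$, and one of these two values on $H$. The two values differ, because the values at the ends of the interval differ.

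Let $a$ be the normal of $H$ and let $w=v-u$. The line $s\mapsto z+\theta\be_j+sw$ meets $H$ at $s_j=-\theta a_j/(a\cdot w)$. The ratio $a_j/(a\cdot w)$ has height $O(b)$. Choose $\theta=2^{-O(db)}$ so small that a known range of $s$, containing $s_j$ in its interior, stays inside the ball. Bisection and continued fractions then give $s_j$ exactly. The numbers $s_1,\dots,s_\ell$ determine $a$ up to scale, and together with $z$ they determine $H$. We store its equation in lowest terms.
\end{proof}

\noindent\textbf{Querying a jump}: Let $H\in\calH$, and let $z\in H$ have height at most $b'\ge2b+1$. Apply Lemma~\ref{lem:nudge}(a) inside $H$, with $b'$ in place of $b$. The moved point has the same jump as $z$, and its distance from every other member of $\calH$ is at least $2^{-O(db')}$. Displace it by a smaller amount, in both directions along the deleted coordinate. The two results form an adversarial pair whenever the jump is nonzero. In this way one query to $\partial_Hg$ costs two queries to $g$, of height $O(db')$.

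\subsection{The learner}

We define $\mathrm{Learner}(g,r)$ recursively, for inputs of height at most $b$. Its state changes only when it is handed a point on which its current prediction is wrong. Put $T_r=(10N)^r$.

$\mathrm{Learner}(g,0)$ predicts a constant, initially $0$. After a mistake at $x$ it replaces the constant by $g(x)$.

For $r\ge1$, the learner stores a base point $o$ with its value $g(o)$, and a list of hyperplanes from $\calH$. Initially there is no base point and the list is empty. Each stored hyperplane $H$ has a \emph{mode} and a \emph{child}. In mode \textsf{jump}, the child is a copy of $\mathrm{Learner}(\partial_Hg,r-1)$ with height bound $O(db)$. In modes $+$ and $-$, it is a copy of $\mathrm{Learner}(g,r-1)$, and we say that the side $H^+$ or $H^-$, respectively, is \emph{delegated} to it.

\medskip
\noindent\textbf{Prediction at $x$}:
\begin{enumerate}
\item[1)] If $\tilde x$ lies in a delegated side, take the first such side and return its child's prediction at $x$.
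\item[2)] Otherwise, if there is no base point, return $0$.
\item[3)] Otherwise, let $\mathcal C$ be the set of stored hyperplanes in mode \textsf{jump} that cross $[\tilde o,\tilde x]$. For $H\in\mathcal C$, let $z_H$ be the crossing point and let $J_H$ be the child's prediction at $z_H$. Put $\sigma_H=1$ if $\tilde x\in H^+$ and $\sigma_H=-1$ otherwise. Return
\begin{equation}\label{eq:pred}
g(o)+\sum_{H\in\mathcal C}\sigma_HJ_H .
\end{equation}
\end{enumerate}
Formula \eqref{eq:pred} is the crossing test for membership in a polygon \cite{Shimrat}, with learned jumps in place of known edges.

\medskip
\noindent\textbf{Update after a mistake at $x$}: In case 1, hand $x$ to the child that was used. In case 2, set $o=x$. In case 3, query $\partial_Hg(z_H)$ for every $H\in\mathcal C$. If some $J_H$ is wrong, hand $z_H$ to one such child. If all are right, find a new hyperplane by Lemma~\ref{lem:new} and store it in mode \textsf{jump} with a fresh child.

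\medskip
\noindent\textbf{Change of mode}: When a child has been handed $T_{r-1}+1$ points, discard it. Move its hyperplane to the next mode in the order \textsf{jump}, $+$, $-$, start a fresh child, and erase the base point. If no mode remains, keep the current state and ignore all later updates.

\begin{lem}\label{lem:new}
Suppose that the prediction \eqref{eq:pred} is wrong although $J_H=\partial_Hg(z_H)$ for all $H\in\mathcal C$. Then a member of $\calH$ that is not yet stored can be found in time $\poly(N,d,b)$, using queries of height $O(d^2b)$.
\end{lem}

\begin{proof}
The base point is set only in case 2 and is erased at every change of mode. So $\tilde o$, like $\tilde x$, lies in no delegated side. Hence $\mathcal C$ contains every stored hyperplane that meets $[\tilde o,\tilde x]$.

Let $t_1<\dots<t_c$ be their crossing times, let $\theta=1/(3Q^2)$, and let $G(t)$ be the value of $g$ at time $t$. No other crossing time lies within $\theta$ of $t_i$. Thus $G(t_i+\theta)-G(t_i-\theta)=\sigma_HJ_H$ for the corresponding $H$. Since \eqref{eq:pred} is wrong, these differences do not add up to $G(1)-G(0)$. So $G$ differs at the two ends of one of the intervals
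\[
[0,t_1-\theta],\quad[t_1+\theta,t_2-\theta],\quad\dots,\quad[t_c+\theta,1].
\]
If $c=0$, the only interval is $[0,1]$. Its ends give points $u,v$ of height $O(db)$ in one open cell of the stored hyperplanes. Apply Lemma~\ref{lem:wall} with this larger height bound. The moved points remain in that cell by Lemma~\ref{lem:nudge}(a), so the hyperplane that separates them is new.
\end{proof}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Mistakes.} Let $K$ be an intersection of open halfspaces whose hyperplanes have height at most $b$. Let $K^*\supseteq K$ be the set of $x$ such that $x+\gamma(\eta)\in K$ for all small $\eta>0$. We show by induction that if $(g,K)$ has rank at most $r$, then $\mathrm{Learner}(g,r)$ makes at most $T_r$ mistakes on inputs from $K^*$. For $r=0$, the function $g$ is constant on $K^*$ by \eqref{eq:tie}, so there is at most one mistake.

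Let $r\ge1$ and consider a stored hyperplane $H$. In mode $\pm$, its child is handed only points of $(K\cap H^\pm)^*$. In mode \textsf{jump}, it is handed only points of $K\cap H$, because $\tilde o,\tilde x\in K$ and $K$ is convex. Every point handed to a child is a mistake of that child. By the definition of rank and the induction hypothesis, in at least one of the three modes the child is never handed more than $T_{r-1}$ points. Hence $H$ never runs out of modes, and it changes mode at most twice.

Each mistake hands a point to a child, stores a new hyperplane, or sets the base point. These events occur at most $3N(T_{r-1}+1)$, $N$ and $2N+1$ times, respectively. The total is at most $10NT_{r-1}=T_r$. Now take $g=f$, $K=\R^d$ and $b=L+\lceil\log_2d\rceil$.

\emph{Time.} Lemmas~\ref{lem:nudge}, \ref{lem:wall} and \ref{lem:new} do not use the rank. They therefore apply also to children that are running in an unsuitable mode. Height bounds grow by a factor $O(d)$ at each level of the recursion. They do not grow over time, because base points are inputs and stored hyperplanes belong to $\calH$. A query at depth $j\le r$ becomes at most $2^j$ queries to $f$, each of height $d^{O(r)}L$. A prediction calls at most $N$ predictions of children. An update makes one prediction, $\poly(N,d,b)$ further steps and queries, and at most one update of a child. Both take time $(dN)^{O(r)}L^{O(1)}$.

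\emph{Arbitrary distributions.} We use the usual conversion \cite{Angluin}. Test the current predictor on $\lceil\varepsilon^{-1}\ln((T_r+1)/\delta)\rceil$ fresh points from $D$. Output it if it makes no mistake, and otherwise update on one mistake and repeat. At most $T_r+1$ predictors are tested. One whose error exceeds $\varepsilon$ passes with probability at most $\delta/(T_r+1)$. A union bound completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Learning without synthesized examples}

Klivans and Sherstov \cite{KS} proved the following for every constant $c>0$. A polynomial-time algorithm that learns intersections of $n^c$ halfspaces over $\{0,1\}^n$ from random examples, under every distribution and with any efficiently computable hypothesis, yields a polynomial-time algorithm for the $\tilde O(n^{1.5})$-unique shortest vector problem.

\begin{thm}\label{thm:pool}
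If that lattice problem has no polynomial-time algorithm, then no pool-based learner learns $1$-NN classifiers with $\mu=1$ under every distribution in time $\poly(m,d,L,1/\varepsilon)$.
\end{thm}

The theorem holds for every rule of selection from the pool, including uncertainty sampling. Together with Theorem~\ref{thm:knn}, it shows that synthesizing boundary examples gives a superpolynomial speedup.

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
A pool-based learner can be simulated from random examples by labeling its whole pool. Write the given halfspaces with integer weights of polynomial bit length and half-integer thresholds. If their intersection contains no vertex of the cube, one negative prototype represents it. Otherwise, let $p$ be a vertex inside it. Take $p$ as the only positive prototype, and take its reflections in the distinct bounding hyperplanes as the negative prototypes. The Voronoi cell of $p$ is the intersection, and $\mu=1$.
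\end{proof}

\subsection{Dependence on $k$ and on the rank}

\begin{thm}\label{thm:bigk}
Suppose that binary majority-vote $k$-NN classifiers with $\mu\le2$ and unrestricted $k$ can be learned with membership queries, under every distribution, in time $\poly(m,d,L,1/\varepsilon)$. Then CNF formulas can be learned with Boolean membership queries, under every distribution, in polynomial time.
\end{thm}

If one-way functions exist, such a CNF learner gives one that uses no queries \cite{AK}. The latter does not exist if there are local pseudorandom generators of arbitrary polynomial stretch, as assumed in \cite{DV}. Under these assumptions, the dependence on $k$ in Theorem~\ref{thm:knn} cannot be made polynomial.

\begin{proof}[Proof of Theorem~\ref{thm:bigk}]
Let $\Phi$ be a CNF formula on $\{\pm1\}^n$ with distinct clauses. We may assume that their number is known, by trying each value. After adding dummy variables that are always false in the data, we may also assume that each clause has at least three literals, on distinct variables.

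Use coordinates $(x,y)\in\R^{n'}\times\R^{n^2}$, with unit vectors $\be_j$ and $\be'_i$. Put $\zeta=1/(2n^2)$, $\alpha=(1-\zeta^2)/(1+\zeta^2)$ and $\beta=2\zeta/(1+\zeta^2)$. There are two kinds of positive prototypes:
\begin{itemize}
\item the vectors $\pm\alpha\be_j\pm\beta\be'_i$ for $j\le n$ and $i\le n^2$, with all four choices of sign;
\item for each clause with $t$ literals, the two vectors $\frac1t\big(c\pm(\be'_1+\dots+\be'_{t^2-t})\big)$, where $c$ is the sum of the signed unit vectors of its literals.
\end{itemize}
Let $R$ be their number, and put $n'=R-1\ge n$ and $k=2R-1$. The negative prototypes are $\pm\be_j$ for $j\le n'$.

All prototypes are unit vectors, so the bisector of a positive $p$ and a negative $q$ is $(p-q)^\perp$. The support of the $y$-part of this normal fixes its scale up to sign. The vector $p-q$ in turn determines $p$ and $q$: for the first kind because $0<\alpha<1$, and for the second because $q$ gives the $x$-entry of largest absolute value when $t\ge3$. Thus $\mu\le2$.

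Consider a point that lies on no bisector and no coordinate hyperplane. Put $\lambda=\min_{j\le n'}|x_j|$ and $\Lambda=\max_{j\le n}|x_j|\ge\lambda$. The vote is positive exactly when every positive prototype is closer than the $R$th closest negative one. The latter has inner product $-\lambda$ with $(x,y)$. So the condition is
\begin{equation}\label{eq:vote}
-p\cdot(x,y)<\lambda\qquad\text{for every positive prototype }p.
\end{equation}
For the first kind of prototype, \eqref{eq:vote} says that $\alpha\Lambda+\beta\|y\|_\infty<\lambda$. Assume this holds. Then $\|y\|_\infty<\zeta\lambda$ and $\Lambda<(1+3\zeta^2)\lambda$. If the assignment $\operatorname{sign}(x_1,\dots,x_n)$ violates a clause, one of the two prototypes of that clause has $-p\cdot(x,y)\ge\lambda$. If it satisfies the clause, both have
\[
-p\cdot(x,y)\le\frac{(t-1)\Lambda-\lambda}{t}+n\zeta\lambda\le\Big(1-\frac2t+3\zeta^2+\frac1{2n}\Big)\lambda<\lambda .
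\]
The classifier is therefore positive exactly when $\alpha\Lambda+\beta\|y\|_\infty<\lambda$ and $\Phi(\operatorname{sign}(x_1,\dots,x_n))$ is true.

After the move of Lemma~\ref{lem:nudge}, each query to the classifier can be answered with one Boolean query to $\Phi$. Finally, map an example $v\in\{\pm1\}^n$ to $x=(v,1,\dots,1)$ and $y=0$. Its label is $\Phi(v)$, so a learner for the classifier learns $\Phi$.
\end{proof}

The linear dependence of the exponent on $r$ in Theorem~\ref{thm:main} is necessary without any assumption. Take $d=N$. Assign independent random bits to the orthants with exactly $r-1$ positive coordinates, and assign $0$ to all other orthants. The rank is at most $r$, since passing to the positive sides of $r$ coordinate hyperplanes leaves the zero function. Each label reveals at most one of the bits. Under a distribution that is uniform over those orthants, reaching error $1/10$ therefore requires $\Omega\big(\binom{N}{r-1}\big)$ labels.

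\section{Conclusion}\label{sec:conclusion}

A pair of examples that straddles the decision boundary measures a jump of the classifier, and jumps can be much simpler than the classifier itself. This gives distribution-free learning in polynomial time for $k$-NN with fixed $k$ and distinct bisectors. It gives quasi-polynomial time for every classifier with polynomially many convex pieces. Under a lattice assumption, selecting examples from a pool cannot achieve the first result.

We do not know whether the term $\log\mu$ can be removed from the exponents, even for $1$-NN. Our learner also relies on exact labels and on queries of high precision. Extending it to persistent label noise, and to the curved boundaries of kernel classifiers, remains open.

\end{document}
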